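\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear]{natbib}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\Nor{\mathrm{N}}
\def\var{\mathrm{Var}}
\def\tr{\operatorname{tr}}
\def\op{\mathrm{op}}
\def\cR{\mathcal{R}}
\def\cG{\mathcal{G}}
\def\cW{\mathcal{W}}
\def\BL{d_{\mathrm{BL}}}
\def\TV{d_{\mathrm{TV}}}
\def\He{\mathrm{He}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Gaussian approximation in $\ell^2$ for post-selection least squares\\ with almost linearly many strong signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We couple the rescaled error of the post-selection least squares estimator with a Gaussian vector in $\ell^2$ when the number $s$ of strong coefficients diverges.
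For sub-Gaussian covariates and errors, possibly discrete, the coupling error is at most of order $(s/n)^{1/2}\log^2 n$, plus a term due to the weak coefficients.
The rate and the resulting range of $s$ are optimal up to the logarithm.
The usual oracle law, built from the inverse population covariance, is a valid approximation if and only if $s=o(n^{2/3})$ and the bias from the weak coefficients vanishes.
For Gaussian errors we obtain a total variation bound of order $s/n$.
As an application, plug-in critical values give tests and Scheff\'e-type bands with asymptotically exact level when $s\log^4n=o(n)$.
\end{abstract}

\noindent\textbf{Keywords:} Gaussian coupling; high-dimensional inference; linear regression; oracle property; simultaneous inference.

\section{Introduction}\label{sec:intro}

We show that the whole error vector of the post-selection least squares estimator, multiplied by $n^{1/2}$, is within a vanishing $\ell^2$ distance of a Gaussian vector even when the number $s$ of selected coefficients is almost proportional to the sample size $n$.
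Our starting point is Theorem~2.3 of \citet{FT}, which gives weak convergence in $\ell^2$ for a fixed set of strong coefficients accompanied by many very small ones.
We replace fixed $s$ by $s\log^4 n=o(n)$, relax the condition on the small coefficients, and give a nearly optimal rate.
We also determine exactly when the Gaussian law in their theorem remains valid.
The threshold is $s=o(n^{2/3})$, and beyond it the covariance must be changed.
All proofs are given in Section~\ref{sec:proof}.

Asymptotic normality on a consistently selected support is part of the oracle property \citep{FL}, and refitting by least squares is studied by \citet{BC}.
In growing dimension, much is known about particular functionals of the error.
This includes finitely many linear contrasts \citep{Huber,Portnoy,FP,LBE,CKR} and quadratic forms \citep{AS,Lim,Naumov}.
Some of these results allow the dimension to be proportional to $n$.
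The exponent $2/3$ also occurs in this literature, for M-estimators in \citet{Portnoy} and for the logistic likelihood ratio in \citet{Naumov}.
These results do not approximate the law of the whole vector in $\ell^2$, which amounts to treating all bounded Lipschitz functionals at once.

The established route to such an approximation is to linearize the estimator and couple the resulting sum.
Yurinskii's coupling requires $s^5/n\to0$ up to logarithms \citep{BCCK}; see \citet{CMU} for recent refinements of that coupling.
Wasserstein central limit theorems for sums give the error $s/n^{1/2}$ \citep{Zhai,Bonis,FSWW}, and $(s/n)^{1/2}$ under a Poincar\'e inequality \citep{CFP}.
Several of the works cited so far allow heteroskedasticity or heavy tails, which we do not consider.
However, the linearization remainder has norm of order $s/n^{1/2}$ already for Gaussian data.
This route therefore stops at $s=o(n^{1/2})$, however accurately the sum is coupled.
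To our knowledge, no earlier result gives a vanishing $\ell^2$ error beyond that range for least squares with general sub-Gaussian data.

We do not linearize.
We replace the observations one at a time, inside the estimator, by Gaussian pseudo-observations.
The growing Gaussian part smooths the later steps, as in \citet{Zhai}.
The Gram matrices of the pseudo-observations are deterministic equivalents in the sense of random matrix theory \citep{SB}.
The individual coupling errors are too large to be added, but they can be made nearly martingale differences.
The bookkeeping for this is related to barycentric transport costs \citep{GRST}.
The structural input is the Gaussian convex domination of sub-Gaussian vectors \citep{vH}, together with the martingale coupling of \citet{HST}.

We use the following notation.
We write $[k]=\{1,\dots,k\}$, and $v_T$ and $A_{T,T'}$ for subvectors and submatrices.
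Vectors are embedded in $\ell^2$ by adding zeros.
The Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor is $\|\cdot\|$, the operator norm is $\|\cdot\|_\op$, and $\preceq$ is the positive semidefinite order.
We put $\|X\|_{L^r}=(\E\|X\|^r)^{1/r}$ and
$\|X\|_{\psi_2}=\sup_{\|u\|=1}\inf\{t>0:\E\exp(\langle u,X\rangle^2/t^2)\le2\}$.
The total variation and 1-Wasserstein distances between laws are $\TV$ and $\cW$.
The distance $\BL(X,Y)$ is the supremum of $|\E f(X)-\E f(Y)|$ over 1-Lipschitz $f:\ell^2\to[-1,1]$.
It metrizes weak convergence in $\ell^2$, and $\BL(X_n,Y_n)\to0$ if and only if there are couplings with $\|X_n-Y_n\|=o_p(1)$ \citep[Chapter~11]{Dudley}.

\section{Model setup and main result}\label{sec:model}

We observe
\[
Y_i=\theta_0^\top Z_i+\epsilon_i,\qquad i\in[n],
\]
where the pairs $(Z_i,\epsilon_i)\in\R^p\times\R$ are i.i.d., centered and square integrable, and $\epsilon_i$ is independent of $Z_i$.
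Put
\[
\sigma^2=\E\epsilon_1^2,\qquad J=\E Z_1Z_1^\top,\qquad \hat J=n^{-1}\sum_{i=1}^nZ_iZ_i^\top .
\]
Let $T\subset[p]$ be a nonrandom set of size $s\ge1$, the set of strong coefficients, and let $\hat T$ be any estimator of it.
All of these objects may depend on $n$.
Let $\tilde\theta$ be the least squares estimator supported on $\hat T$, taken to be zero if it is not unique, and set
\[
\cR_n=n^{1/2}(\tilde\theta-\theta_0)\in\ell^2 .
\]

\begin{assumption}\label{as:reg}
There is a constant $K$, not depending on $n$, such that
\begin{enumerate}
\item[(i)] $\|Z_{1T}\|_{\psi_2}\le K$ and $J_{T,T}\succeq K^{-1}I$;
\item[(ii)] $\|\epsilon_1\|_{\psi_2}\le K$ and $\sigma\ge K^{-1}$;
\item[(iii)] $s\le c_0n$, where $c_0>0$ is a sufficiently small constant depending only on $K$.
\end{enumerate}
\end{assumption}

Below, $c$ and $C$ denote positive constants depending only on $K$.
To describe the effect of the weak coefficients, regress their contribution on the strong covariates:
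\[
\pi=J_{T,T}^{-1}J_{T,T^c}\theta_{0T^c},\qquad
w_i=\theta_{0T^c}^\top Z_{iT^c}-\pi^\top Z_{iT},\qquad
\omega_n^2=\E w_1^2 .
\]
Define the shift $h_n\in\ell^2$ and the matrix $V_n$ by
\[
h_{nT}=n^{1/2}\pi,\qquad h_{nT^c}=-n^{1/2}\theta_{0T^c},\qquad
V_n=\E\bigl[(\hat J_{T,T}+n^{-1}J_{T,T})^{-1}\bigr].
\]
The term $n^{-1}J_{T,T}$ only makes the expectation finite.
With the normal laws placed on the coordinates in $T$, let
\[
\cG_n\sim h_n+\Nor(0,\sigma^2V_n),\qquad \cG_n^0\sim\Nor(0,\sigma^2J_{T,T}^{-1}).
\]
If $s\to\infty$, these sequences are not tight.
Convergence to a fixed limit must then be replaced by approximation in $\BL$.

\begin{theorem}[Gaussian coupling]\label{thm:main}
Let Assumption~\ref{as:reg} hold.
Then $\cG_n$ can be constructed on an extension of the probability space so that
\[
\E\bigl[\|\cR_n-\cG_n\|\,1_{E_n}\bigr]
\le C\Bigl\{\Bigl(\frac sn\Bigr)^{1/2}\log^2n+(s+\log n)^{1/2}\omega_n\Bigr\}
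\]
for an event $E_n$ with $\Pr(E_n^c)\le\Pr(\hat T\ne T)+Ce^{-cn}$.
\end{theorem}

\begin{assumption}\label{as:sel}
$\Pr(\hat T\ne T)\to0$ and $(s+\log n)\,\omega_n^2\to0$.
\end{assumption}

Under Assumptions~\ref{as:reg} and~\ref{as:sel}, Theorem~\ref{thm:main} gives $\BL(\cR_n,\cG_n)\to0$ whenever $s\log^4n=o(n)$.
The oracle law $\cG_n^0$ has a smaller range of validity, which is the same for every design and error distribution.

\begin{theorem}[Exact range of the oracle law]\label{thm:oracle}
Let Assumptions~\ref{as:reg} and~\ref{as:sel} hold.
Then $\BL(\cR_n,\cG_n^0)\to0$ if and only if
\[
s=o(n^{2/3})\quad\text{and}\quad\|h_n\|\to0 .
\]
\end{theorem}

\begin{remark}
These results contain both limit theorems of \citet{FT}.
There $T$ is fixed, so their coordinatewise sub-Gaussian condition gives the bound on $\|Z_{1T}\|_{\psi_2}$.
Moreover, $J_{T,T}$ converges, and their Lemma~2.1 gives $\Pr(\hat T\neq T)\to0$.
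Their Assumption~4 implies $n\|\theta_{0T^c}\|^2\to0$ and
\[
n\pi^\top J_{T,T}\pi+n\omega_n^2=n\E(\theta_{0T^c}^\top Z_{1T^c})^2\to0 .
\]
Hence their Theorem~2.3 follows from Theorem~\ref{thm:oracle}.
In their Theorem~6.2, $n\omega_n^2=O(1)$ and $h_n$ converges, so that result follows from Theorem~\ref{thm:main} and \eqref{eq:V} below.
For fixed $s$, Assumption~\ref{as:sel} asks only for $\omega_n^2\log n\to0$.
\end{remark}

\begin{remark}
The thresholding rule of \citet{FT} remains consistent for diverging $s$.
Suppose that $|\theta_{0j}|>\gamma$ on $T$, that $|\theta_{0j}|\le\eta_n$ off $T$, and that a pilot estimator has $\ell^\infty$ error at most $r_n$.
Then every threshold in $(r_n+\eta_n,\gamma-r_n)$ selects $T$.
For the lasso with $s_0$ nonzero coefficients, standard conditions give $r_n\asymp(s_0\log p/n)^{1/2}$ with probability tending to one \citep{BRT}.
\end{remark}

\begin{remark}
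Take $\hat T=T=[p]$, $J=I$ and $\sigma=1$.
Given the covariates, the mean square of $\cR_n-n^{-1/2}\sum_iZ_i\epsilon_i$ is $\tr\{\hat J^{-1}(\hat J-I)^2\}$.
For Gaussian covariates this is of order $s^2/n$.
Thus $\cR_n$ stays close to a Gaussian vector long after it ceases to be close to its linearization.
\end{remark}

\section{Tests and simultaneous confidence bands}\label{sec:appl}

Let $\hat\sigma^2=(n-|\hat T|)^{-1}\sum_i(Y_i-\tilde\theta^\top Z_i)^2$.
Given the data, let $\hat\cG_n\sim\Nor(0,\hat\sigma^2\hat J_{\hat T,\hat T}^{-1})$ on the coordinates in $\hat T$, and put $\hat\cG_n=0$ if this is undefined.
For $f_n:\ell^2\to\R$ and $\alpha\in(0,1)$, let $\hat z_\alpha$ be the conditional upper $\alpha$-quantile of $f_n(\hat\cG_n)$.
It can be simulated without knowledge of $V_n$.

\begin{theorem}\label{thm:test}
Let Assumptions~\ref{as:reg} and~\ref{as:sel} hold, with $s\log^4n=o(n)$ and $\|h_n\|\to0$.
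Let $f_n$ be nonrandom and 1-Lipschitz, and suppose that the variables $f_n(\cG_n-h_n)$ have uniformly bounded densities.
Then
\[
\Pr\{f_n(\cR_n)>\hat z_\alpha\}\to\alpha .
\]
\end{theorem}

\begin{example}
Take $f_n=\|\cdot\|$.
For standard Gaussian $G$, the variable $\|V_n^{1/2}G\|$ is the product of $\|G\|$ and an independent factor, which is bounded below by \eqref{eq:V}.
Chi densities are uniformly bounded, so the density condition holds.
Hence the Scheff\'e-type intervals
\[
x^\top\tilde\theta\pm n^{-1/2}\hat z_\alpha\|x\|
\]
cover $x^\top\theta_0$ for all $x\in\R^p$ at once with probability tending to $1-\alpha$.
The same argument applies to $f_n(y)=\|Ay\|$ when $A$ has orthonormal rows supported on $T$.
It gives a test of $A\theta_0=b$ with any number of restrictions up to $s$.
\end{example}

\section{Gaussian errors and optimality}\label{sec:opt}

For Gaussian errors the logarithm can be removed.
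The covariates remain general.

\begin{theorem}\label{thm:tv}
Let Assumption~\ref{as:reg} hold and let $\epsilon_1$ be Gaussian.
If $\omega_n=0$, then
\[
\TV(\cR_n,\cG_n)\le\Pr(\hat T\ne T)+Cs/n .
\]
For general $\omega_n$, Assumption~\ref{as:sel} and $s=o(n)$ imply $\BL(\cR_n,\cG_n)\to0$.
\end{theorem}

The next result shows that $s=o(n)$ cannot be relaxed, and that the rate in Theorem~\ref{thm:main} is optimal up to the logarithm.

\begin{proposition}\label{prop:lower}
Let $p=s$ and $\hat T=T=[s]$.
\begin{enumerate}
\item[(i)] Let $(Z_1,\epsilon_1)$ be standard Gaussian and $s/n\to\lambda\in(0,1)$.
Then $\liminf\BL(\cR_n,\cG_n')>0$ for every sequence of Gaussian elements $\cG_n'$.
\item[(ii)] Let the coordinates of $(Z_1,\epsilon_1)$ be independent copies of a fixed bounded variable with mean $0$, variance $1$ and third moment $\kappa\ne0$, and let $s=o(n)$.
For all couplings with centered Gaussian elements $\cG_n'$ and all events with $\Pr(E_n^c)=o(n^{-1/2})$,
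\[
\liminf\,(n/s)^{1/2}\,\E\bigl[\|\cR_n-\cG_n'\|1_{E_n}\bigr]\ge e^{-1/2}\kappa^2/6 .
\]
\end{enumerate}
\end{proposition}

\section{Proofs}\label{sec:proof}

\subsection{Auxiliary results}

In this subsection vectors lie in $\R^s$ and constants are universal.
The letters $G,G_1,G_2$ denote standard Gaussian vectors independent of each other and of everything else, and $\gamma_s$ is their law.

We use standard sub-Gaussian estimates \citep{Ver}.
If $X,X'$ are independent with $\psi_2$ norms at most one, then for $r\ge1$ and $t\ge0$,
\begin{equation}\label{eq:sg}
\|X\|_{L^r}+\|\langle X,X'\rangle\|_{L^r}\le C_rs^{1/2},\qquad
\Pr\{\|X\|>C(s^{1/2}+t)\}\le e^{-t^2}.
\end{equation}
Multiplying a vector by a random scalar in $[-1,1]$, independent of it or not, does not increase its $\psi_2$ norm.
If $\Sigma_1\succeq0$ and $\Sigma_2\succeq\lambda I$, then
\begin{equation}\label{eq:gauss}
\begin{aligned}
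\cW(\Nor(a_1,\Sigma_1),\Nor(a_2,\Sigma_2))&\le\|a_1-a_2\|+\lambda^{-1/2}\|\Sigma_1-\Sigma_2\|,\\
\TV(\Nor(0,\Sigma_1),\Nor(0,\Sigma_2))&\le C\lambda^{-1}\|\Sigma_1-\Sigma_2\|.
\end{aligned}
\end{equation}
These follow from $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\lambda^{-1/2}\|\Sigma_1-\Sigma_2\|$ and from Pinsker's inequality.

Write $X\le_{\rm cx}Y$ if $\E f(X)\le\E f(Y)$ for all convex $f$.
We rely on three known results.
\begin{enumerate}
\item[(a)] There is a universal $\kappa_0\in(0,1]$ such that $X\le_{\rm cx}G/2$ for every centered $X$ with $\|X\|_{\psi_2}\le\kappa_0$ \citep[Theorem~1.1]{vH}.
\item[(b)] If $X$ is finitely supported and $X\le_{\rm cx}G/2$, then it can be coupled with a standard Gaussian $G_*$ so that $\E[G_*\mid X]=X$ and the law of $G_*$ given $X$ has a smooth, positive, log-concave density with respect to $\gamma_s$ \citep[Proposition~3.3]{HST}.
\item[(c)] A law with such a density is the image of $\gamma_s$ under a 1-Lipschitz map \citep[Theorem~11]{Caf}.
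\end{enumerate}
The next proof combines these with a stochastic integral argument of the kind used by \citet{EM}, \citet{Song} and \citet{HST}.

\begin{lemma}\label{lem:rep}
Let $X$ be centered with $\|X\|_{\psi_2}\le\kappa_0$.
It can be coupled with a standard Gaussian $G_*$ and a random matrix $0\preceq A\preceq I$ so that $G_*+A^{1/2}G$ has law $\Nor(X,I)$ given $X$.
In particular $\E A=\var(X)$.
Moreover, any three jointly distributed random vectors satisfy
\begin{equation}\label{eq:third}
\|\E[X_1\otimes X_2\otimes X_3]\|\le Cs^{1/2}\|X_1\|_{\psi_2}\|X_2\|_{\psi_2}\|X_3\|_{\psi_2}.
\end{equation}
\end{lemma}

\begin{proof}
First let $X$ be as in (b).
By (c), we may write $G_*=\Psi_X(W_1)$, where $\Psi_X$ is 1-Lipschitz and $W$ is a Brownian motion independent of $X$.
It\^o's formula for the heat extension of $\Psi_X$ gives $G_*=X+\int_0^1\Gamma_t\,dW_t$ with $\|\Gamma_t\|_\op\le1$.
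With a further independent Brownian motion $W'$, put
\[
\zeta=\int_0^1(I-\Gamma_t\Gamma_t^\top)^{1/2}dW'_t,\qquad
A=\int_0^1(I-\Gamma_t\Gamma_t^\top)\,dt .
\]
Given $(X,W)$, we have $\zeta\sim\Nor(0,A)$.
Given $X$, L\'evy's characterization shows that $G_*+\zeta\sim\Nor(X,I)$.
Hence
\begin{equation}\label{eq:rep}
(X,G_*+A^{1/2}G)=^d(X,X+G).
\end{equation}
A general $X$ is the $L^1$ limit of its conditional expectations on finite partitions.
By (a) and Jensen's inequality, (b) applies to each of them.
The corresponding triples $(X,G_*,A)$ are tight, and \eqref{eq:rep} passes to any weak limit point.

Second moments in \eqref{eq:rep} give $\E A=\var(X)$.
Third moments show that $\E X^{\otimes3}$ is a sum of three index permutations of $\E[G_*\otimes A]$.
By Bessel's inequality, $\|\E[G_*\otimes A]\|^2\le\E\|A\|^2\le s$.
Thus $\|\E X^{\otimes3}\|\le3s^{1/2}$.

For \eqref{eq:third}, normalize the three $\psi_2$ norms to one and apply this bound to a fixed multiple of the centered concatenation in $\R^{3s}$.
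The concatenation has a mean of norm at most $C$ and a covariance of norm at most $Cs^{1/2}$.
Undoing the centering therefore adds at most $Cs^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:herm}
Let $\Delta=ab^\top+ba^\top$, where $\|a\|_{\psi_2},\|b\|_{\psi_2}\le\beta\le s^{-1/2}$, and suppose that $\|\Delta\|\le1/4$ almost surely.
Let $G_*$ be standard Gaussian and let $F$ be a square integrable random scalar or matrix.
The joint law of $(a,b,G_*,F)$ is arbitrary.
For $0\le\delta\le1/2$, put
\[
U=\delta G_*+\{(1-\delta^2)I+\Delta\}^{1/2}G .
\]
Let $\rho_F$ and $\bar\rho$ be the densities with respect to $\gamma_s$ of $\E[F1_{\{U\in\cdot\}}]$ and $\Nor(0,I+\E\Delta)$.
Then
\begin{align}
\|\rho_F-\E F\|_{L^2(\gamma_s)}&\le C(\delta+\beta^2s^{1/2})\|F\|_{L^2},\label{eq:hermF}\\
\|\rho_1-\bar\rho\|_{L^2(\gamma_s)}&\le C(\beta^4s+\delta\beta^2s^{1/2}+\delta^2\beta^2s).\label{eq:herm1}
\end{align}
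\end{lemma}

\begin{proof}
Define the Hermite tensors by
\[
e_t(y):=e^{\langle t,y\rangle-\|t\|^2/2}=\sum_{k\ge0}\langle\He_k(y),t^{\otimes k}\rangle/k! .
\]
For a tensor $M$ of order $k$, we have $\int\langle M,\He_k\rangle e_t\,d\gamma_s=\langle M,t^{\otimes k}\rangle$ and $\|\langle M,\He_k\rangle\|_{L^2(\gamma_s)}^2\le k!\|M\|^2$.
Put
\[
M_{jl}=(j!)^{-1/2}\E[F\otimes\He_j(G_*)\otimes\Delta^{\otimes l}].
\]
The dual form of the last inequality gives
\begin{equation}\label{eq:bessel}
\|M_{jl}\|\le\bigl(\E\|F\|^2\|\Delta\|^{2l}\bigr)^{1/2}\le4^{-l}\|F\|_{L^2}.
\end{equation}
Leaving the indices of $F$ uncontracted, set
\[
\rho_{jl}=\frac{\delta^j}{(j!)^{1/2}2^ll!}\langle M_{jl},\He_{j+2l}\rangle .
\]
Since $(j+2l)!\le2^{j+2l}j!\,4^l(l!)^2$,
\[
\|\rho_{jl}\|_{L^2(\gamma_s)}\le(2^{1/2}\delta)^j\,2^l\,\|M_{jl}\| .
\]
So $\sum_{j,l}\rho_{jl}$ converges absolutely in $L^2(\gamma_s)$.
Its integral against $e_t$ equals
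\[
\E[Fe_{\delta t}(G_*)e^{t^\top\Delta t/2}]=\E[Fe_t(U)].
\]
By uniqueness of Laplace transforms, the sum is $\rho_F$.

Let primes denote an independent copy.
We have $|\langle\Delta,\Delta'\rangle|\le1/16$ and
\[
\langle\Delta,\Delta'\rangle=2\langle a,a'\rangle\langle b,b'\rangle+2\langle a,b'\rangle\langle b,a'\rangle .
\]
By \eqref{eq:sg}, $\|\langle\Delta,\Delta'\rangle\|_{L^4}\le C\beta^4s$ and $\|\Delta\|_{L^2}\le C\beta^2s$.

Now $\rho_{00}=\E F$, and by \eqref{eq:bessel} the terms with $j\ge1$ contribute at most $C\delta\|F\|_{L^2}$.
For $l\ge1$,
\[
\|M_{0l}\|^2=\E[\langle F,F'\rangle\langle\Delta,\Delta'\rangle^l]\le C16^{-l}\beta^4s\|F\|_{L^2}^2 .
\]
This proves \eqref{eq:hermF}.

For $F=1$ we have $M_{j0}=0$ when $j\ge1$, and
\begin{align*}
\|M_{0l}\|^2&=\E\langle\Delta,\Delta'\rangle^l\le C16^{-l}\beta^8s^2&&(l\ge2),\\
\|M_{11}\|^2&\le C\beta^4s&&\text{by \eqref{eq:third}},\\
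\|M_{1l}\|^2&=\E[\langle G_*,G_*'\rangle\langle\Delta,\Delta'\rangle^l]\le C16^{-l}\beta^8s^{5/2}\le C16^{-l}\beta^4s&&(l\ge2),\\
\|M_{jl}\|^2&\le\E\|\Delta\|^{2l}\le C16^{-l}\beta^4s^2&&(j\ge2,\ l\ge1).
\end{align*}
The density $\bar\rho$ has the same expansion with $\delta=0$ and with $\E\Delta$ in place of $\Delta$.
Its terms with $l=0,1$ are $\rho_{00}$ and $\rho_{01}$.
Its other terms contribute at most $C\|\E\Delta\|^2=C\E\langle\Delta,\Delta'\rangle\le C\beta^4s$.
Summing proves \eqref{eq:herm1}.
\end{proof}

We write $U\rightsquigarrow U'$ \emph{at cost} $(v,r)$ if copies of $U$ and $U'$ can be coupled with a random vector $\eta$ so that
\[
\E[\eta\mid U]=0,\qquad\E\|\eta\|^2\le v,\qquad\E\|U'-U-\eta\|\le r .
\]
This is a relation between laws, and it has the following properties.
\begin{enumerate}
\item[(P1)] It implies $\cW(U,U')\le v^{1/2}+r$, and it always holds at cost $(0,\cW(U,U'))$.
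\item[(P2)] Costs add along a chain $U_0\rightsquigarrow U_1\rightsquigarrow\cdots$.
Indeed, draw $(\eta_k,U_k)$ from its conditional law given $U_{k-1}$, independently of the rest of the past.
The $\eta_k$ are then martingale differences.
\item[(P3)] Applying $y\mapsto y_0+\Gamma y$ to both laws gives the cost $(\|\Gamma\|_\op^2v,\|\Gamma\|_\op r)$.
\item[(P4)] If it holds between the conditional laws given a random vector $\zeta$, at a measurable cost $(v(\zeta),r(\zeta))$, then it holds unconditionally at cost $(\E v,\E r)$.
To see this, mix the conditional couplings.
The admissible joint laws form a Borel set, so the Jankov--von Neumann theorem provides a measurable choice.
\end{enumerate}

\begin{lemma}\label{lem:step}
Let $x,a,b$ be random vectors with an arbitrary joint law, and put $\Delta=ab^\top+ba^\top$ and $\tau=\|x\|_{L^2}$.
Suppose that $\|\Delta\|\le1/8$ almost surely and
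\[
\|x\|_{\psi_2}\le\delta\le\kappa_0/8,\qquad
\|a\|_{\psi_2},\|b\|_{\psi_2}\le\beta\le\min\{\delta,(2s)^{-1/2}\}.
\]
Let $U=x+(I+\Delta)^{1/2}G$, and let $N$ be Gaussian with the mean and covariance of $U$.
Then $N\rightsquigarrow U$ at cost
\[
\bigl(C\delta^2\tau^2,\ C(\delta^2\tau+\delta\beta^2s^{1/2}+\delta^2\beta^2s)\bigr).
\]
\end{lemma}

\begin{proof}
We may center $x$, since this at most doubles its $\psi_2$ norm and does not increase $\tau$.
Put $\delta_1=4\delta/\kappa_0\le1/2$.
Apply Lemma~\ref{lem:rep} to $X=2^{1/2}x/\delta_1$, taking $(G_*,A)$ conditionally independent of $(a,b)$ given $x$.
Comparing conditional laws given $(x,a,b)$ shows that $2^{1/2}U=^dU_0+RG_2$, where
\[
U_0=\delta_1G_*+\{(1-\delta_1^2)I+2\Delta\}^{1/2}G_1,\qquad R=(I+\delta_1^2A)^{1/2}.
\]
Let $F=R-\E R$.
Since $0\preceq A\preceq I$, we have $\|F\|_\op\le\delta_1^2$ and
\[
\E\|F\|^2\le\E\|R-I\|^2\le\delta_1^4\,\E\tr A\le2\delta_1^2\tau^2 .
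\]
Lemma~\ref{lem:herm} applies to $U_0$, and $\beta^2s^{1/2}\le\delta$.
Hence
\[
\E\bigl\|\E[F\mid U_0]\bigr\|=\int\|\rho_F\|\,d\gamma_s\le C\delta^2\tau .
\]
Put $U_1=U_0+(\E R)G_2$ and $\eta=(F-\E[F\mid U_0])G_2$.
Then $\E[\eta\mid U_0,G_2]=0$, $\E\|\eta\|^2\le\E\|F\|^2$, and
\[
U_0+RG_2-U_1-\eta=\E[F\mid U_0]\,G_2 .
\]
Therefore $U_1\rightsquigarrow2^{1/2}U$ at cost $(C\delta^2\tau^2,C\delta^2\tau)$.

A 1-Lipschitz function has variance at most one under $\gamma_s$.
By Kantorovich duality and \eqref{eq:herm1},
\[
\cW(U_0,\Nor(0,I+2\E\Delta))\le C(\delta\beta^2s^{1/2}+\delta^2\beta^2s).
\]
The same bound then holds between $U_1$ and $\Nor(0,I+2\E\Delta+(\E R)^2)$.
This covariance differs from that of $2^{1/2}N$ by $\E F^2$, whose norm is at most $C\delta^3\tau$.
Now use \eqref{eq:gauss} and (P1)--(P3).
\end{proof}

\subsection{Proofs for Section~\ref{sec:model}}

Since $n\ge s/c_0\ge1/c_0$, we may take $n$ larger than any constant depending on $K$.
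Put $L=\log n$ and
\[
X_i=J_{T,T}^{-1/2}Z_{iT},\quad\xi_i=\epsilon_i/\sigma,\quad
H_k=\sum_{i\le k}X_iX_i^\top,\quad S_k=\sum_{i\le k}X_i\xi_i,\quad V=n\E(H_n+I)^{-1}.
\]
Then $V_n=J_{T,T}^{-1/2}VJ_{T,T}^{-1/2}$, and the eigenvalues of $J_{T,T}$ lie in $[c,C]$.
By \eqref{eq:sg} and \citet[Theorem~4.6.1]{Ver}, the events
\[
\Omega_k=\Bigl\{\|H_k-kI\|_\op\le n/4,\ \max_{i\le k}\|X_i\|^2\le n/8\Bigr\},\qquad0\le k\le n,
\]
satisfy $\Pr(\Omega_k^c)\le Ce^{-cn}$.
For $P\succeq0$, let
\[
\Phi(P)=\E_X\Bigl[\frac{XX^\top}{1+X^\top PX}\Bigr],
\]
where $\E_X$ integrates over an independent copy $X$ of $X_1$.
Fix an integer $1\le m_*\le n/2$ and put $m_k=m_*+n-k$.
Define nonrandom matrices $B_n,\dots,B_0$ backwards by
\[
B_n=m_*I,\qquad P_k=(H_{k-1}+B_k)^{-1},\qquad\bar\Phi_k=\E\Phi(P_k),\qquad B_{k-1}=B_k+\bar\Phi_k .
\]
Clearly $B_k\succeq I$, $P_k\preceq I$ and $0\preceq\Phi(P)\preceq I$.

\begin{lemma}\label{lem:det}
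Let Assumption~\ref{as:reg} hold.
\begin{enumerate}
\item[(i)] $(m_k/2)I\preceq B_k\preceq m_kI$, and $(2n)^{-1}I\preceq P_k\preceq4n^{-1}I$ on $\Omega_{k-1}$.
\item[(ii)] $\|\Phi(P_k)-\bar\Phi_k\|_{L^2}\le Cs/n$.
\item[(iii)] $\|nB_0^{-1}-V\|\le C(s+m_*s^{1/2})/n$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:V}
\|V_n-J_{T,T}^{-1}\|_\op\le Cs/n,\qquad
\tr(V_n-J_{T,T}^{-1})\ge(cs^2-Cs^{3/2})/n .
\end{equation}
\end{lemma}

\begin{proof}
(i).
We use backward induction.
The bounds on $B_k$ give $(n/4)I\preceq H_{k-1}+B_k\preceq2nI$ on $\Omega_{k-1}$.
On that event,
\[
I-\Phi(P_k)\preceq4n^{-1}\E[\|X\|^2XX^\top]\preceq(Cs/n)I .
\]
Hence
\begin{equation}\label{eq:Phi}
0\preceq I-\bar\Phi_k\preceq(Cs/n)I\preceq I/2,
\end{equation}
which gives the bounds on $B_{k-1}$.

(ii).
For $i<k$, let $P^{(i)}=(P_k^{-1}-X_iX_i^\top)^{-1}$, which does not depend on $X_i$.
The Sherman--Morrison formula gives $0\le X^\top(P^{(i)}-P_k)X\le(X^\top P^{(i)}X_i)^2$.
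Therefore
\[
0\preceq\Phi(P_k)-\Phi(P^{(i)})\preceq C\|P^{(i)}X_i\|^2I .
\]
On $\Omega_{k-1}$ we have $P^{(i)}\preceq8n^{-1}I$.
So the mean squared norm of this difference is at most $Cs^3/n^4+Cse^{-cn}$.
The Efron--Stein inequality, applied entrywise, gives $\E\|\Phi(P_k)-\bar\Phi_k\|^2\le Cs^3/n^3$.

(iii).
Let $Q_k=\E(H_k+B_k)^{-1}$.
Then
\[
Q_k=\E[P_k-P_k\Phi(P_k)P_k],\qquad Q_{k-1}=\E(P_k^{-1}+\bar\Phi_k)^{-1}.
\]
The last inverse differs from $P_k-P_k\bar\Phi_kP_k$ by at most $\|P_k\|_\op^3$ in operator norm.
By (i) and (ii), $\|Q_k-Q_{k-1}\|\le Cs/n^3$.
It remains to note that $Q_0=B_0^{-1}$ and $\|nQ_n-V\|\le Cm_*s^{1/2}/n$.

For \eqref{eq:V}, take $m_*=1$.
Then $B_0/n=(1+n^{-1})I-D$ with $D=n^{-1}\sum_k(I-\bar\Phi_k)\succeq0$.
The first bound follows from \eqref{eq:Phi} and (iii).
On $\Omega_{k-1}$, Jensen's inequality gives
\[
\tr\{I-\Phi(P_k)\}\ge\E\frac{\|X\|^4}{2n+\|X\|^2}\ge\frac{s^2}{2n+s},
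\]
so $\tr D\ge cs^2/n$.
Also $nB_0^{-1}\succeq2I-B_0/n=I+D-n^{-1}I$.
Taking the trace against $J_{T,T}^{-1}$ and using (iii) gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m_*=\lceil C_*L\rceil$, with $C_*$ chosen in step (i), and define
\[
u_k=(H_k+B_k)^{-1}(S_k+B_k^{1/2}G),\qquad0\le k\le n .
\]
Thus $u_0\sim\Nor(0,B_0^{-1})$, while $u_n$ is close to $H_n^{-1}S_n$.
Steps (i)--(iii) prove that
\begin{equation}\label{eq:claim}
nu_{k-1}\rightsquigarrow nu_k\quad\text{at cost}\quad\bigl(CLs/m_k,\ CLs^{1/2}/m_k\bigr).
\end{equation}
Fix $k$ and abbreviate $m=m_k$, $B=B_k$, $P=P_k$, $H=H_{k-1}$, $\Phi=\Phi(P)$ and $\bar\Phi=\bar\Phi_k$.
Put
\[
\mu=PS_{k-1},\qquad\Gamma=PB^{1/2},\qquad\Sigma=\Gamma\Gamma^\top=P-PHP .
\]
Given the covariates, $\mu$ is centered with covariance $PHP\preceq P$, and on $\Omega_{k-1}$ its $\psi_2$ norm is at most $Cn^{-1/2}$.
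Hence $\Omega'=\Omega_{k-1}\cap\{\|\mu\|\le1\}$ fails with probability at most $Ce^{-cn}$.

We condition on the first $k-1$ observations and use (P4).
Since $\E\|u_j\|^2\le2ns$ for all $j$, an arbitrary coupling outside $\Omega'$ contributes a cost of at most $(0,Ce^{-cn})$.
In steps (i) and (ii) we work conditionally, on $\Omega'$.
There the singular values of $n\Gamma$ lie in $[cm^{1/2},Cm^{1/2}]$.

(i) \emph{Gaussian approximation of $u_k$.}
Write $X=X_k$, $q=X^\top PX$ and $\tilde\xi=\xi_k-X^\top\mu$.
By the Sherman--Morrison formula,
\begin{equation}\label{eq:rls}
u_k=\mu+\Gamma G+\frac{PX}{1+q}(\tilde\xi-X^\top\Gamma G)=\mu+\Gamma U,\qquad U=x+(I-ag^\top)G,
\end{equation}
where
\[
x=\frac{\tilde\xi B^{-1/2}X}{1+q},\qquad
a=\Bigl(\frac mn\Bigr)^{1/2}\frac{B^{-1/2}X}{1+q},\qquad
g=\Bigl(\frac nm\Bigr)^{1/2}\Gamma^\top X .
\]
Let $\chi$ be the indicator of $\{\|X\|^2\le n/200,\ |\tilde\xi|\le C_1L^{1/2}\}$.
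Since $\|\tilde\xi\|_{\psi_2}\le C$, we can choose $C_1$ so that $\Pr(\chi=0)\le n^{-40}$.
Put $U^\chi=\chi x+(I-\chi ag^\top)G$.
H\"older's inequality gives $\|U\|_{L^2}\le Cs^{1/2}$ and $\|U-U^\chi\|_{L^2}\le Cs^{1/2}n^{-10}$.
So the truncation changes the law (in $\cW$), the mean and the covariance by $O(n^{-9})$.

We have $U^\chi=^d\chi x+(I+\Delta)^{1/2}G$, where
\[
\Delta=\chi(ab^\top+ba^\top),\qquad b=-g+\|g\|^2a/2 .
\]
The bounds $\|a\|\le(2/n)^{1/2}\|X\|$ and $\|g\|\le4n^{-1/2}\|X\|$ give $\|\Delta\|\le1/8$.
Lemma~\ref{lem:step} applies to $(\chi x,\chi a,\chi b)$ with
\[
\delta=C(L/m)^{1/2},\qquad\beta=Cn^{-1/2},\qquad\tau\le C(s/m)^{1/2}.
\]
These constants do not depend on $m_*$, so we can choose $C_*$ to make $\delta\le\kappa_0/8$.
The conditions on $\beta$ hold because $m\le2n$ and $c_0$ is small.

Let $N$ be Gaussian with the mean and covariance of $\mu+\Gamma U^\chi$.
By (P1)--(P3), $nN\rightsquigarrow nu_k$ at cost
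\[
\Bigl(\frac{CLs}{m},\ C\Bigl\{\frac{Ls^{1/2}}{m}+\frac{(Ls)^{1/2}}{n}+\frac{Ls}{nm^{1/2}}\Bigr\}\Bigr).
\]
Since $s,m\le2n$, this is within the cost in \eqref{eq:claim}.

(ii) \emph{Comparison of moments.}
We have $\E[\tilde\xi^2\mid X]=1+(X^\top\mu)^2$ and $X^\top\Sigma X=q-X^\top PHPX$.
It follows from \eqref{eq:rls} that $u_k$ has mean $\mu-P\Phi\mu$ and covariance
\[
\Sigma-P\Phi\Sigma-\Sigma\Phi P+P(\Phi+\Xi-\Phi\mu\mu^\top\Phi)P,
\]
where
\[
\Xi=\E_X\Bigl[\frac{XX^\top}{(1+q)^2}\bigl\{(X^\top\mu)^2-X^\top PHPX\bigr\}\Bigr].
\]
Let $M=(I+P\bar\Phi)^{-1}$, so that $\|M-I+P\bar\Phi\|_\op\le Cn^{-2}$.
The vector $u_{k-1}$ is conditionally Gaussian, with mean $M\mu$ and covariance $M(\Sigma+P\bar\Phi P)M^\top\succeq cmn^{-2}I$.
Up to $Cn^{-3}$ in operator norm, this covariance equals
\[
\Sigma-P\bar\Phi\Sigma-\Sigma\bar\Phi P+P\bar\Phi P .
\]
By \eqref{eq:gauss},
\begin{equation}\label{eq:mom}
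\cW(nu_{k-1},nN)\le C\Bigl\{\|(\Phi-\bar\Phi)\mu\|+\frac1n
+\frac{\|\Phi-\bar\Phi\|+\|\Xi\|+\|\mu\|^2+s^{1/2}/n}{m^{1/2}}\Bigr\}.
\end{equation}

(iii) \emph{Averaging over the past.}
Let $\E_\xi$ integrate over $\xi_1,\dots,\xi_{k-1}$.
On $\Omega_{k-1}$,
\[
\E_\xi\|\mu\|^2\le4s/n,\qquad\E_\xi\|(\Phi-\bar\Phi)\mu\|^2\le4n^{-1}\|\Phi-\bar\Phi\|^2 .
\]
Let $X'$ be an independent copy of $X$, and put $t_i=X^\top PX_i$ and $t_i'=X'^\top PX_i$ for $i<k$.
Under $\E_\xi$, the variable $(X^\top\mu)^2$ has mean $X^\top PHPX$, and its covariance with $(X'^\top\mu)^2$ is
\[
2(X^\top PHPX')^2+(\E\xi_1^4-3)\sum_{i<k}t_i^2t_i'^2 .
\]
By H\"older's inequality and \eqref{eq:sg}, on $\Omega_{k-1}$,
\begin{align*}
\E_\xi\|\Xi\|^2
&\le C\,\E_{X,X'}\Bigl[\langle X,X'\rangle^2\Bigl\{(X^\top PHPX')^2+\sum_{i<k}t_i^2t_i'^2\Bigr\}\Bigr]\\
&\le Cs\Bigl(\frac s{n^2}+\frac1{n^4}\sum_{i<k}\|X_i\|^4\Bigr).
\end{align*}
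Hence $\E[\|\Xi\|1_{\Omega_{k-1}}]\le Cs/n$.
By Lemma~\ref{lem:det}(ii), the expectation over $\Omega'$ of the right-hand side of \eqref{eq:mom} is at most
\[
C\{n^{-1}+s/(nm^{1/2})\}\le Cs^{1/2}/m .
\]
Together with step (i), (P2) and (P4), this proves \eqref{eq:claim}.

(iv) \emph{Summation.}
Since $\sum_km_k^{-1}\le CL$, properties (P1) and (P2) give $\cW(nu_0,nu_n)\le CL^2s^{1/2}$.
By Lemma~\ref{lem:det}(iii) and \eqref{eq:gauss}, $\cW(n^{1/2}u_0,\Nor(0,V))\le C(s+Ls^{1/2})/n$.
On $\Omega_n$,
\[
u_n-H_n^{-1}S_n=(H_n+m_*I)^{-1}(m_*^{1/2}G-m_*H_n^{-1}S_n),
\]
and the expected norm of this vector over $\Omega_n$ is at most $CLs^{1/2}/n$.
Gluing the couplings, we obtain $N_*\sim\Nor(0,V)$ with
\begin{equation}\label{eq:core}
\E\bigl[\|n^{1/2}H_n^{-1}S_n-N_*\|1_{\Omega_n}\bigr]\le CL^2(s/n)^{1/2}.
\end{equation}

(v) \emph{The weak coefficients.}
Let $E_n=\Omega_n\cap\{\hat T=T\}$.
Since $Y_i=(\theta_{0T}+\pi)^\top Z_{iT}+\epsilon_i+w_i$, on $E_n$ we have
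\begin{equation}\label{eq:decomp}
\cR_n=h_n+J_{T,T}^{-1/2}\,n^{1/2}H_n^{-1}\Bigl(\sigma S_n+\sum_{i=1}^nX_iw_i\Bigr),
\end{equation}
with the second term placed on $T$.
By the definition of $\pi$, $\E X_1w_1=0$.
By \eqref{eq:sg}, there is $\ell\le C(s+L)$ with $\E[\|X_1\|^21_{\{\|X_1\|^2>\ell\}}]\le1/n$.
Split $X_iw_i$ according to whether $\|X_i\|^2\le\ell$, and center both parts.
Bound the first sum by its variance and the second by the triangle and Cauchy--Schwarz inequalities.
This gives
\begin{equation}\label{eq:weak}
\E\Bigl\|n^{-1/2}\sum_{i=1}^nX_iw_i\Bigr\|\le(\ell^{1/2}+2)\,\omega_n .
\end{equation}
Take $\cG_n=h_n+\sigma J_{T,T}^{-1/2}N_*$.
As $\|nH_n^{-1}\|_\op\le2$ on $\Omega_n$, the theorem follows from \eqref{eq:core}--\eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By \eqref{eq:gauss} and \eqref{eq:V}, $\cW(\cG_n,\cG_n^0)\le\|h_n\|+Cs^{3/2}/n$.
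Sufficiency therefore follows from Theorem~\ref{thm:main}.

Conversely, suppose that $\BL(\cR_n,\cG_n^0)\to0$, and put $\varepsilon_n=(s/n)^{1/2}L^2$.
Gluing with the coupling of Theorem~\ref{thm:main} gives
\[
\|\cG_n-\cG_n^0\|=O_p(\varepsilon_n)+o_p(1).
\]
For 1-Lipschitz $f_n$, the variables $f_n(\cG_n)-f_n(\cG_n^0)$ have bounded variance by the Gaussian Poincar\'e inequality.
Their means are therefore $O(1+\varepsilon_n)=O(L^2)$.
By uniform integrability, the means tend to zero along any subsequence on which $\varepsilon_n\to0$.

Apply this to $\nu_n=\bigl|\E\|\cG_n\|-\E\|\cG_n^0\|\bigr|$.
By \eqref{eq:V}, the variance bound, and $\E\|\cG_n^0\|\le Cs^{1/2}$,
\[
(cs^2-Cs^{3/2})/n\le\E\|\cG_n\|^2-\E\|\cG_n^0\|^2\le C+\nu_n^2+Cs^{1/2}\nu_n .
\]
Suppose that $s^{3/2}/n$ is bounded away from zero along a subsequence.
There $s\ge c'n^{2/3}$ for some $c'>0$, and division by $s^{1/2}$ gives
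\[
s^{3/2}/n\le C\nu_n+o(1).
\]
Since $\nu_n=O(L^2)$, this implies $s=O(n^{2/3}L^{4/3})$, and hence $\varepsilon_n\to0$.
Then $\nu_n\to0$, and the last display is contradicted.
Thus $s=o(n^{2/3})$.
Finally, taking $f_n=\langle h_n/\|h_n\|,\cdot\rangle$ when $h_n\neq0$ gives $\|h_n\|\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:appl}}

\begin{lemma}\label{lem:mix}
Let Assumption~\ref{as:reg} hold.
For a Borel set $D\subset\R^s$, let $\Psi$ be its probability under the random law $\Nor(0,n(H_n+I)^{-1})$.
Then
\[
|\E\Psi-\Pr(V^{1/2}G\in D)|\le Cs/n,\qquad\var(\Psi)\le Cs/n .
\]
On $\Omega_n$, replacing $H_n+I$ by $H_n$ changes $\Psi$ by at most $Cs^{1/2}/n$.
\end{lemma}

\begin{proof}
Take $m_*=1$ and put $v_k=(H_k+B_k)^{-1/2}G$.
Condition on $X_1,\dots,X_{k-1}$, work on $\Omega_{k-1}$, and use the abbreviations of the proof of Theorem~\ref{thm:main}.
Then
\[
P^{-1/2}v_k=^d(I+\Delta)^{1/2}G,\qquad\Delta=-\frac{P^{1/2}XX^\top P^{1/2}}{1+q},\qquad\E_X\Delta=-P^{1/2}\Phi P^{1/2}.
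\]
Let $\chi$ now be the indicator of $\{\|X\|^2\le n/16\}$, so that $\Pr(\chi=0)\le Ce^{-cn}$.
Lemma~\ref{lem:herm} applies to $\chi\Delta$ with $\delta=0$ and $\beta=Cn^{-1/2}$.
Also $P^{-1/2}v_{k-1}\sim\Nor(0,(I+P^{1/2}\bar\Phi P^{1/2})^{-1})$.
By \eqref{eq:herm1} and \eqref{eq:gauss}, the conditional laws satisfy
\[
\TV(v_k,v_{k-1})\le C(s/n^2+\|\Phi-\bar\Phi\|/n).
\]
By Lemma~\ref{lem:det}(ii), the unconditional distance is at most $Cs/n^2$.
Summing over $k$ and using Lemma~\ref{lem:det}(iii) proves the first bound.

For the second, take $k=n$ and let $\Psi'$ be $\Psi$ computed without $X_n$.
Then $\Psi'=\gamma_s(D')$ with $D'=(nP)^{-1/2}D$.
Put $F=\chi(\Psi-\Psi')$.
On $\Omega_{n-1}$, \eqref{eq:hermF} gives
\[
\E_XF^2=\int_{D'}(\rho_F-\E_XF)\,d\gamma_s\le Cs^{1/2}n^{-1}(\E_XF^2)^{1/2}.
\]
Hence $\E(\Psi-\Psi')^2\le Cs/n^2$.
Symmetry and the Efron--Stein inequality give $\var(\Psi)\le Cs/n$.
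The last assertion follows from \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\Pi$ be the projection of $\R^n$ onto the orthogonal complement of the design columns in $T$.
On $E_n$ we have $\hat\sigma=(n-s)^{-1/2}\|\Pi(\epsilon+w)\|$, where $\epsilon=(\epsilon_i)$ and $w=(w_i)$.
Given the covariates, on $\Omega_n$, the variable $\|\Pi\epsilon\|^2$ has mean $(n-s)\sigma^2$ and variance at most $Cn$.
Also $\E\|w\|^2=n\omega_n^2$.
Thus
\[
s^{1/2}|\hat\sigma-\sigma|=O_p\{(s/n)^{1/2}+s^{1/2}\omega_n\}=o_p(1).
\]
By \eqref{eq:gauss} and Lemma~\ref{lem:mix}, for all nonrandom Borel sets $D_n\subset\ell^2$,
\[
\Pr(\hat\cG_n\in D_n\mid\text{data})-\Pr(\cG_n-h_n\in D_n)\to^p0 .
\]
Let $z_{n,a}$ be an upper $a$-quantile of $f_n(\cG_n-h_n)$, and fix a small $\zeta>0$.
Taking $D_n=\{f_n>z_{n,\alpha\pm\zeta}\}$ shows that $z_{n,\alpha+\zeta}\le\hat z_\alpha\le z_{n,\alpha-\zeta}$ with probability tending to one.
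Theorem~\ref{thm:main}, $\|h_n\|\to0$ and the density bound give
\[
\Pr\{f_n(\cR_n)>z_{n,\alpha\pm\zeta}\}\to\alpha\pm\zeta .
\]
Let $\zeta\downarrow0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:opt}}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Given the covariates, on $\Omega_n$, we have $n^{1/2}H_n^{-1}S_n\sim\Nor(0,nH_n^{-1})$.
By Lemma~\ref{lem:mix}, this vector, set to zero off $\Omega_n$, is within $Cs/n$ of $\Nor(0,V)$ in total variation.
Both assertions now follow from \eqref{eq:decomp} and \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i).
Put $\nu=n-s+1$.
Rotation invariance and the law of a quadratic form in an inverse Wishart matrix give $\cR_n=^d(n/\chi^2_\nu)^{1/2}G$, with independent factors.
Suppose that $\BL(\cR_n,\cG_n')\to0$ along a subsequence.
After projecting onto $\R^s$ and rotating, we may assume that $\cG_n'$ has independent coordinates.
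Let $I_1,I_2\subset[s]$ be disjoint sets of size $k=\lfloor s/2\rfloor$, and consider the 1-Lipschitz map
\[
y\mapsto\bigl(\|y_{I_j}\|-(kn/\nu)^{1/2}\bigr)_{j=1,2}.
\]
The image of $\cG_n'$ has independent components.
By the central limit theorem for chi variables, the image of $\cR_n$ converges in law to
\[
(2-2\lambda)^{-1/2}\bigl(N_j-\{\lambda/(2-2\lambda)\}^{1/2}N_0\bigr)_{j=1,2},
\]
where $N_0,N_1,N_2$ are independent standard normal variables.
These two components are correlated.
This is impossible, because a weak limit of product measures is a product measure.

(ii).
The function $f(y)=s^{-1/2}\sum_{j\le s}\sin y_j$ is 1-Lipschitz and bounded by $s^{1/2}$, and $\E f(\cG_n')=0$.
By symmetry, $\E f(\cR_n)=s^{1/2}\E\sin\cR_{n1}$.
It suffices to show that
\begin{equation}\label{eq:sin}
n^{1/2}\E\sin\cR_{n1}\to-e^{-1/2}\kappa^2/6 .
\end{equation}
On $\Omega_n$ we have $\cR_{n1}=n^{-1/2}\sum_it_i\xi_i$, where $t_i=(nH_n^{-1}X_i)_1$.
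There $H_{(i)}=H_n-X_iX_i^\top\succeq(n/2)I$, so the Sherman--Morrison formula gives
\[
|t_i-X_{i1}|\le\bigl|\{(nH_{(i)}^{-1}-I)X_i\}_1\bigr|+2|X_{i1}|\,\|X_i\|^2/n .
\]
The matrix $H_{(i)}$ is independent of $X_i$, and $\E\|H_{(i)}/n-I\|_\op^4\le Cs^2/n^2$.
Hence $\E[|t_i-X_{i1}|^41_{\Omega_n}]\to0$.
Restricted to $\Omega_n$, the averages $n^{-1}\sum_it_i^2$ and $n^{-1}\sum_it_i^3$ therefore converge in $L^1$ to $1$ and $\kappa$, and $n^{-1}\sum_it_i^4$ is bounded in $L^1$.

For all real $t$, we have $|\E e^{\mathrm it\xi_1}-e^{-t^2/2-\mathrm i\kappa t^3/6}|\le Ct^4$.
Consequently, on $\Omega_n$,
\[
\E[\sin\cR_{n1}\mid X_1,\dots,X_n]
=-\exp\Bigl(-\frac{\sum_it_i^2}{2n}\Bigr)\sin\Bigl(\frac{\kappa\sum_it_i^3}{6n^{3/2}}\Bigr)+O\Bigl(\frac{\sum_it_i^4}{n^2}\Bigr).
\]
Taking expectations proves \eqref{eq:sin}.
\end{proof}

\section{Concluding remarks}\label{sec:CR}

Three scales govern the post-selection least squares error in $\ell^2$.
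Linearization is accurate for $s=o(n^{1/2})$.
The oracle Gaussian law is accurate exactly for $s=o(n^{2/3})$.
A Gaussian law with the expected inverse Gram matrix remains accurate for $s\log^4n=o(n)$, whereas for $s$ proportional to $n$ no Gaussian law is accurate in general.

For Gaussian errors, Theorem~\ref{thm:tv} removes the logarithmic gap in the last statement.
For general errors we have not removed it.
It comes from truncating the errors and from the harmonic sum in \eqref{eq:claim}.
As in \citet{FT}, the results presuppose consistent selection and errors independent of the covariates.

\begin{thebibliography}{99}
\bibitem[Anatolyev and S{\o}lvsten(2023)]{AS} Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{J. Econometrics} 236.
\bibitem[Belloni and Chernozhukov(2013)]{BC} Belloni, A. and V. Chernozhukov (2013). Least squares after model selection in high-dimensional sparse models. \emph{Bernoulli} 19.
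\bibitem[Belloni et~al.(2015)]{BCCK} Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{J. Econometrics} 186.
\bibitem[Bickel et~al.(2009)]{BRT} Bickel, P.~J., Y. Ritov, and A.~B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.
\bibitem[Bonis(2020)]{Bonis} Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178.
\bibitem[Caffarelli(2000)]{Caf} Caffarelli, L.~A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214.
\bibitem[Cattaneo et~al.(2026)]{CMU} Cattaneo, M.~D., R.~P. Masini, and W.~G. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.
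\bibitem[Chang et~al.(2023)]{CKR} Chang, W., A.~K. Kuchibhotla, and A. Rinaldo (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
\bibitem[Courtade et~al.(2019)]{CFP} Courtade, T.~A., M. Fathi, and A. Pananjady (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55.
\bibitem[Dudley(2002)]{Dudley} Dudley, R.~M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.
\bibitem[Eldan and Mikulincer(2020)]{EM} Eldan, R. and D. Mikulincer (2020). Stability of the Shannon--Stam inequality via the F\"ollmer process. \emph{Probab. Theory Related Fields} 177.
\bibitem[Fan and Li(2001)]{FL} Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.
\bibitem[Fan and Peng(2004)]{FP} Fan, J. and H. Peng (2004). Nonconcave penalized likelihood with a diverging number of parameters. \emph{Ann. Statist.} 32.
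\bibitem[Fang et~al.(2026)]{FSWW} Fang, X., Z.-Y. Su, J. Wang, and X. Wang (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
\bibitem[Fujimori and Tsukuda(2026)]{FT} Fujimori, K. and K. Tsukuda (2026). High-dimensional linear regression inference via $\ell^2$ weak convergence. arXiv:2602.07480.
\bibitem[Gozlan et~al.(2017)]{GRST} Gozlan, N., C. Roberto, P.-M. Samson, and P. Tetali (2017). Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273.
\bibitem[Hua et~al.(2026)]{HST} Hua, D., A. Song, and S. Tudose (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.
\bibitem[Huber(1973)]{Huber} Huber, P.~J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1.
\bibitem[Lei et~al.(2018)]{LBE} Lei, L., P.~J. Bickel, and N. El~Karoui (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172.
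\bibitem[Lim et~al.(2026)]{Lim} Lim, D., P. Min, J.~H.~W. Tan, and J. Wei (2026). Honest inference for high-dimensional linear models. arXiv:2610.16503.
\bibitem[Naumov et~al.(2026)]{Naumov} Naumov, A., S. Samsonov, V. Spokoiny, and V. Ulyanov (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.
\bibitem[Portnoy(1985)]{Portnoy} Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. \emph{Ann. Statist.} 13.
\bibitem[Silverstein and Bai(1995)]{SB} Silverstein, J.~W. and Z.~D. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.
\bibitem[Song(2026)]{Song} Song, A. (2026). Sum of Gaussian vectors and large sets. arXiv:2602.22342.
\bibitem[van Handel(2025)]{vH} van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
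\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Zhai(2018)]{Zhai} Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170.
\end{thebibliography}

\end{document}
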